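\documentclass{article}

\usepackage{mdframed,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\title{Being Central Enough Is Hard: PSPACE-Complete Dynamics in Truncated Distance-Based Centrality Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how networks evolve in the \emph{truncated centrality games} of Istrate and Bonchi\c{s}. Links need mutual consent and have a small cost, and an agent stops valuing its centrality once it reaches a threshold. We ask whether one can tell where myopic agents, changing one link at a time, will take a given network. For decay centrality (with any rational parameter), harmonic centrality and closeness centrality we prove the following:
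\begin{itemize}
\item[-] Agents that all have \emph{the same} threshold can, from a suitable starting network, simulate any space-bounded Turing machine with polynomial overhead. At most one improving move is available at any time.
\item[-] Deciding whether a stable network is reached is PSPACE-complete, and so is deciding which one. For decay centrality with parameter $\beta$ this also holds at every fixed rational link cost $0<c<\beta-\beta^2$. Without the threshold, such costs always lead to the complete graph.
\item[-] The simulation uses networks of diameter three, which is optimal: improving paths that stay at diameter at most two have $O(n^2)$ moves.
\end{itemize}
\end{abstract}

\section{Introduction}

People and organizations who seek a central position in a network often need only to be central \emph{enough}. Istrate and Bonchi\c{s} \cite{IB} model this by capping the benefit that an agent draws from its centrality at a threshold. When the centrality is decay centrality, the result is the connections model of Jackson and Wolinsky \cite{JW} with satiable agents. They prove that the cap makes the model \emph{universal}: for increasing centralities, any network becomes stable if each agent's threshold is set to its centrality in that network.

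This result concerns an observer who does not know the thresholds, since the network is encoded in them. It leaves room for the hope that prediction is easy once preferences are known, and especially when all agents have the same preferences. Individual behavior is certainly simple. Two agents below the threshold link up, and an agent drops any link that it does not need in order to meet the threshold. We therefore ask:

\begin{mdframed}
\begin{itemize}
\item[1.] Do identical satiable agents, left to make improving moves, settle on a stable network?
\item[2.] If we know their centrality measure, their threshold and the current network, can we predict the outcome?
\item[3.] Which features of the model separate the predictable cases from the others?
\end{itemize}
\end{mdframed}

For centralities based on distances, \textbf{we show that truncation makes the dynamics universal as well, even when all agents are identical.} Any space-bounded computation can be written into the starting network, and the agents then carry it out. Every pair of agents may link and every link may be cut. Even so, at most one improving move exists at each moment, so \textbf{the conclusions do not depend on how moves are scheduled.}

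We begin with two cases that converge (Theorem~\ref{conv}): symmetric linear centralities, and paths confined to networks of diameter at most two. Our main construction (Theorem~\ref{embed}) shows that at diameter three identical agents can act as any triangle-free circuit of NOR gates. From it we derive universality (Theorem~\ref{univ}), PSPACE-completeness of prediction (Theorem~\ref{hard}), and inescapable cycles and superpolynomial convergence times (Corollary~\ref{cyc}). For decay and harmonic centrality the construction also works at fixed link costs (Theorem~\ref{cost}). Two proofs are deferred to the Appendix.

\section{Preliminaries}

A network $g$ is a simple undirected graph on $n$ agents. We write $g+ij$ and $g-ij$ for the result of adding and deleting an edge, $\deg_g(i)$ for the degree and $d_g(i,j)$ for the distance. Agent $j$ is \emph{near} $i$ if $d_g(i,j)\in\{1,2\}$, and $\nu_g(i)$ is the number of agents near $i$.

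The following class is modeled on the distance-based utilities of Bloch and Jackson \cite{BJ}.

\begin{definition}
A centrality $C$ is \emph{distance-based} if on connected networks
\[
C_i(g)=\varphi(S_i(g)),\qquad S_i(g)=\sum_{j\neq i} f(d_g(i,j)).
\]
Here $f$ is a nonincreasing rational-valued function with $f(1)>f(2)>f(3)$, and $\varphi$ is strictly increasing on an interval containing all the values $S_i(g)$.
\end{definition}

\begin{example}\label{ex}
Decay centrality has $f(d)=\beta^d$, with $\beta\in(0,1)$ rational. Harmonic centrality has $f(d)=1/d$. For both, $\varphi$ is the identity and unreachable agents contribute $0$. Closeness centrality has $f(d)=-d$ and $\varphi(s)=-1/s$. On disconnected networks it is computed within components, and we give isolated agents the value $0$.
\end{example}

For a distance-based centrality put
\[
A=f(1)-f(2),\qquad B=f(2)-f(3),\qquad \sigma_i(g)=A\deg_g(i)+B\,\nu_g(i).
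\]
Both $A$ and $B$ are positive. Since $f(1)=f(3)+A+B$, $f(2)=f(3)+B$ and $f(d)\le f(3)$ for $d\geq 3$, every connected network satisfies
\begin{equation}\label{score}
S_i(g)\le (n-1)f(3)+\sigma_i(g),\quad\text{with equality if } \mathrm{diam}(g)\le 3 .
\end{equation}

A centrality is \emph{linear} \cite{IB} if $C_i(g)=\sum_{j:\,ij\in g}w_{ij}$ for fixed weights $w_{ij}\geq 0$. Unless stated otherwise the weights are symmetric: $w_{ij}=w_{ji}$.

\section{Model and Improving Paths}

\begin{definition}[\cite{IB}]
In the \emph{truncated centrality game} with thresholds $(\theta_i)$ and link cost $c$, agent $i$ has utility
\[
u_i(g)=\min\{C_i(g),\theta_i\}-c\deg_g(i).
\]
Adding an edge is \emph{improving at cost $c$} if one endpoint strictly gains and the other does not lose. Deleting an edge is improving at cost $c$ if some endpoint strictly gains. A network with no such move is \emph{pairwise stable} at cost $c$. It is an \emph{asymptotically pairwise stable network} (APSN) if this holds for all sufficiently small $c>0$.
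\end{definition}

Agent $i$ is \emph{satisfied} in $g$ if $C_i(g)\ge\theta_i$. We call the game \emph{uniform} if all agents use the same centrality measure and the same threshold $\theta$.

For $ij\notin h$, the \emph{gain} of $i$ from $ij$ is $\min\{C_i(h+ij),\theta_i\}-\min\{C_i(h),\theta_i\}$. The edge changes the utility of $i$ by this gain minus $c$. So for all small enough $c>0$, adding $ij$ to $h$ is improving exactly when both gains are positive, and deleting $ij$ from $h+ij$ is improving exactly when some gain is not.

Except in Theorem~\ref{cost}, \emph{improving} means improving for all small enough $c>0$. The APSN are then the networks without improving moves. Following \cite{JWatts}, a sequence of networks in which each arises from the previous one by an improving move is an \emph{improving path}.

\begin{lemma}\label{moves}
Suppose that adding $ij$ to $h$ strictly increases the centralities of $i$ and $j$. Then adding $ij$ to $h$ is improving iff both agents are unsatisfied in $h$. Deleting $ij$ from $h+ij$ is improving iff at least one of them is satisfied in $h$.
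\end{lemma}
\begin{proof}
The gain of an endpoint is positive if it is unsatisfied in $h$, and zero otherwise.
\end{proof}

For a distance-based centrality the lemma applies whenever $h$ is connected, because the new edge raises $S_i$ and $S_j$ by at least $A$.

\section{Convergence for Linear Centralities and at Diameter Two}

Istrate and Bonchi\c{s} show that truncated games with linear centralities have an APSN \cite[Theorem 8(c)]{IB}. In these games the agents also find one.

\begin{theorem}\label{conv}
For arbitrary thresholds $(\theta_i)$:
\begin{itemize}
\item[a).] For a linear centrality with symmetric weights, every improving path is finite.
\item[b).] For a distance-based centrality, an improving path all of whose networks have diameter at most two has at most $3n^2$ moves.
\end{itemize}
\end{theorem}
\begin{proof}
a). Otherwise there is a cycle of improving moves, which we repeat periodically. Every edge flipped on the cycle is both added and deleted. Edges of weight $0$ are never added, so Lemma~\ref{moves} applies to all the moves. Let $e$ be a heaviest flipped edge. Just before a deletion of $e$, one of its endpoints $i$ has $C_i\geq\theta_i+w_e$. Let $e'$ be the edge most recently added at $i$. Just after that addition we had $C_i<\theta_i+w_{e'}\le\theta_i+w_e$, and $C_i$ has not increased since. This is a contradiction.

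b). Along the path $\nu(i)=n-1$. By (\ref{score}) there are integers $k_i\ge 0$ such that $i$ is satisfied iff $\deg(i)\geq k_i$. By Lemma~\ref{moves}, the sum $\sum_i\max\{0,\deg(i)-k_i\}$ is unchanged by additions and falls with each deletion. So there are at most $n(n-1)$ deletions. Additions outnumber deletions by at most $\binom n2$.
\end{proof}

\begin{observation}\label{room}
Symmetry is needed in a). Take three agents indexed modulo $3$, all with threshold $2$. Let agent $i$ give weight $2$ to its edge to $i+1$ and weight $1$ to its edge to $i-1$. If there is at most one edge, two nonadjacent agents are unsatisfied and will link. Otherwise some agent has both of its edges and will drop the lighter one. So this game has no APSN.
\end{observation}

This is the roommates cycle of Gale and Shapley \cite{GS}. It gives a literal answer to the closing question of \cite{IB}, which asks for a truncated game without an APSN. It relies, however, on agents who care about the identities of their neighbors. From now on the agents are identical and care only about distances.

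\section{Identical Agents Implement NOR Circuits}

\begin{definition}
A \emph{circuit} is a nonempty directed graph with no loops, no pair of opposite arcs, and no triangle in its underlying undirected graph. Its vertices are \emph{gates}, and $b$ is an \emph{input} of $a$ if $b\to a$. A \emph{state} $x$ declares each gate on ($x_a=1$) or off ($x_a=0$). A gate is \emph{rising} if it is off and all its inputs are off. It is \emph{falling} if it is on and some input is on. In either case it is \emph{excited}.
\end{definition}

\begin{theorem}\label{embed}
Fix a distance-based centrality. Given a circuit, one can compute in polynomial time a network $g$, a threshold $\theta$ (specified by the rational number $\varphi^{-1}(\theta)$), and pairwise disjoint non-edges $e_a$, one for each gate, such that the networks $g(x)=g+\{e_a: x_a=1\}$ have the following properties:
\begin{itemize}
\item[-] Every $g(x)$ has diameter three.
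\item[-] If at most one gate is rising in $x$, then the improving moves at $g(x)$ in the uniform game with threshold $\theta$ are exactly the flips of the pairs $e_a$ with $a$ excited.
\end{itemize}
\end{theorem}

A gate will be a pair of agents who are just short of the threshold. They can reach it by linking to each other. They also reach it for free when the pair representing one of their inputs is linked, since that link brings one more agent near them. The difficulty is to rule out every other move while using only one threshold. We first build a \emph{core} that carries the logic, and then attach it to a \emph{grid} that brings all centralities close to a common value.

\subsection{The Core}

Let the circuit have $s$ gates, and put
\[
M=2s,\qquad \Delta=10M,\qquad N=3M\Delta,\qquad \sigma^*=A\Delta+BN .
\]
The core $K$ is built in four steps.

\begin{itemize}
\item[1.] For each gate $a$ create two \emph{active} agents $a^+$ and $a^-$, and let $e_a=a^+a^-$. These two agents are \emph{partners}, and $\bar v$ denotes the partner of $v$. For each arc $b\to a$ add the two \emph{wires} $b^+a^+$ and $b^+a^-$.

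\item[2.] Give each active agent new neighbors, its \emph{hubs}, until its degree is $\Delta$. It gets between $9M$ and $10M$ hubs. For each gate $a$, join the hubs of $a^+$ to those of $a^-$ by a bipartite graph in which all degrees are $1$ or $2$.

\item[3.] Let $\nu_0(v)\le M+M\Delta\le 2M\Delta$ be the number of agents now near the active agent $v$. Attach $N-\nu_0(v)$ new pendant vertices, the \emph{satellites}, to the hubs of $v$, spreading them as evenly as possible. Since $M\Delta\le N-\nu_0(v)\le 3M\Delta$, each hub gets between $M$ and $4M$ satellites.

\item[4.] Add a disjoint copy of the graph built so far. Its only purpose is to fix a parity later on.
\end{itemize}

All agents other than the $M$ original active ones are called \emph{passive}. Write $K(x)=K+\{e_a:x_a=1\}$. A \emph{witness} for an edge $vw$ at $v$ is a vertex at distance two from $v$ whose only common neighbor with $v$ is $w$. When $vw$ is deleted, its witnesses cease to be near $v$.

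\begin{lemma}\label{core}
For every state $x$:
\begin{itemize}
\item[a).] A passive agent $p$ has $\sigma_p(K(x))=\sigma_p(K)\le\sigma^*$.
\item[b).] An active agent $v$ of gate $a$ has $\sigma_v(K(x))\le\sigma^*+A+BM$. If $a$ is on, then $\sigma_v(K(x))\geq\sigma^*+A$. If $a$ is off and exactly $t$ of its inputs are on, then $\sigma_v(K(x))=\sigma^*+Bt$.
\item[c).] If $v$ is active and $vw\in K$, then in $K(x)$ the edge $vw$ has at least $M$ witnesses at $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Outside the copy, each hub has exactly one active neighbor, so each satellite is near exactly one active agent. Hence in $K$ the active agents and their copies have degree $\Delta$ and $\nu=N$, that is, $\sigma=\sigma^*$.

a). The number $\nu(p)$ is at most the sum of the degrees of the neighbors of $p$. So in $K$ a hub has degree at most $4M+3\le\Delta$ and $\nu\le 3\Delta+4M\le N$, while a satellite has degree $1$ and $\nu\le\Delta$. This gives $\sigma_p(K)\le\sigma^*$.

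A path of length at most two that starts at a passive agent $p$ and uses some $e_a$ has the form $p,v,\bar v$, where $p$ is a hub of $v$. But $\bar v$ is already near $p$ in $K$, through a hub of $\bar v$. So $\sigma_p$ does not depend on $x$.

b). A path of length at most two that starts at $v$ and uses some $e_b$ ends either at an active agent or at a hub of $\bar v$. The hubs of $\bar v$ are already near $v$ in $K$. So in passing from $K$ to $K(x)$ the number $\nu(v)$ grows by at most $M$, and the degree grows by $x_a$. The first two claims follow.

Suppose that $a$ is off. Then such a path has the form $v,w,\bar w$, where $vw$ is a wire and the gate $b$ of $w$ is on. If $a\to b$, then $v=a^+$ is already adjacent to both $w$ and $\bar w$. If $b\to a$, then $w=b^+$ and $\bar w=b^-$, and every input $b$ that is on provides such a path.

It remains to check that $b^-$ is not near $v$ in $K$ when $b\to a$. The neighbors of $b^-$ in $K$ are its hubs and the agents $b_0^+$ with $b_0\to b$. Agent $v$ is not one of them, as there are no opposite arcs. It is not adjacent to a hub of $b^-$. It is not adjacent to any such $b_0^+$ either, since $a,b,b_0$ would then form a triangle.

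c). If $w$ is a hub of $v$, the satellites of $w$ are witnesses. If $vw$ is a wire, the hubs of $w$ are witnesses. Indeed, their other neighbors are satellites and hubs of $\bar w$, and none of these is adjacent to $v$ because $v\neq\bar w$.
\end{proof}

\subsection{The Grid}

Let $k$ be the number of vertices of $K$, and put $\tau=\sigma^*+\min\{A,B\}$. For active $v$ let $\pi_v=0$. For passive $p$ let $\pi_p=\lceil(\tau-\sigma_p(K))/A\rceil\geq 1$, so that
\begin{equation}\label{pad}
\tau\le\sigma_p(K)+A\pi_p<\tau+A .
\end{equation}
The sum $\Pi=\sum_p\pi_p$ is even. Indeed, each hub or satellite has the same value as its copy, and the $M=2s$ copies of active agents all have value $1$. Next put
\[
q=k+M+1,\qquad \delta=\Big\lceil\frac{\tau-B(k-1)}{A}\Big\rceil,\qquad r=q-2-\delta .
\]
Since $N\le k-1$ we have $\delta\le\Delta+1\le q-2$, so $r\ge0$. Let $\ell$ be the least even integer greater than both $\Pi$ and $q(r+1)$. All these integers are polynomially bounded in $s$.

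Create $q\ell$ further passive agents, the \emph{cells}, arranged in $\ell$ rows and $q$ columns. Each vertex of $K$ owns one column. Of the remaining columns, $M$ are \emph{free} and one is the \emph{padding column}.

Since $\ell$ is even, the complete graph on the set of rows splits into $\ell-1\geq q(r+1)$ perfect matchings (the round-robin schedule). Allot $r+1$ of these to each column, using no matching twice. The network $g$ is obtained from $K$ and the cells as follows:
\begin{itemize}
\item[-] Make every row and every column a clique. In each column, delete the first $r$ of its matchings.
\item[-] In the column owned by $v$, delete the last matching too, and join $v$ to all cells of the column.
\item[-] In the padding column, delete $\Pi/2$ edges of the last matching. Join each of their $\Pi$ endpoints to one passive vertex of $K$, so that $p$ receives $\pi_p$ of these edges.
\end{itemize}
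Thus $n=q\ell+k$, and \textbf{no cell has two neighbors in the core}. A cell loses an edge of the last matching exactly when it gains a neighbor in the core. So every cell has degree $(q-1)+(\ell-1)-r=\ell+\delta$. Finally, define
\[
Z=A\ell+Bq\ell,\qquad \theta=\varphi\big((n-1)f(3)+Z+\tau\big).
\]
Formulas (\ref{cell}) and (\ref{corescore}) below show that the argument of $\varphi$ lies between two values $S_i(g)$, so $\theta$ is well defined.

\begin{proof}[Proof of Theorem~\ref{embed}]
\textbf{Distances.} Two cells in one row are adjacent. Two cells in one column have a common neighbor in that column, because each misses at most $r+1$ of the other $\ell-2>2(r+1)$ cells. Now take cells in different rows $i,j$ and different columns. The pair $\{i,j\}$ was deleted in at most one column, so these cells also have a common neighbor.

A core vertex reaches every cell in at most two steps, through its own column and then along a row. It reaches every other core vertex in at most three. As no cell has two core neighbors, two core vertices are near in $g(x)$ iff they are near in $K(x)$. Since $K(x)$ is disconnected, $g(x)$ has diameter exactly three.

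Every edge at a cell lies in a triangle, and every edge of $K(x)$ lies on a $4$-cycle through a row. So $g(x)$ stays connected after any one deletion, and Lemma~\ref{moves} applies to every flip at $g(x)$.

\medskip\noindent\textbf{Centralities.} By the above, for a cell $p$ and a core vertex $v$,
\begin{align}
\sigma_p(g(x))&=A(\ell+\delta)+B(n-1)=Z+A\delta+B(k-1),\label{cell}\\
\sigma_v(g(x))&=Z+\sigma_v(K(x))+A\pi_v.\label{corescore}
\end{align}
By the choice of $\delta$, by (\ref{pad}) and by Lemma~\ref{core}a), every passive agent $p$ has
\begin{equation}\label{window}
Z+\tau\le\sigma_p(g(x))<Z+\tau+A .
\end{equation}
By (\ref{score}), an agent is satisfied in $g(x)$ iff its $\sigma$ is at least $Z+\tau$. In any connected network on these agents, it is unsatisfied if its $\sigma$ is below $Z+\tau$.

\medskip\noindent\textbf{Additions.} Passive agents are satisfied by (\ref{window}). By (\ref{corescore}) and Lemma~\ref{core}b), an active agent is unsatisfied iff its gate is rising. So if no gate is rising, no addition is improving. If only $a$ is rising, the only improving addition is $e_a$.

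\medskip\noindent\textbf{Deleting $e_a$.} The result is $g(x')$, where $x'$ is $x$ with $a$ turned off. There $a^+$ and $a^-$ are satisfied iff some input of $a$ is on. So the deletion is improving iff $a$ is falling.

\medskip\noindent\textbf{Deleting an edge of $g$.} We show that both endpoints are unsatisfied afterwards. A passive endpoint loses at least $A$ from its $\sigma$, so it falls below $Z+\tau$ by (\ref{window}).

At an active endpoint $v$, the edge has at least $M$ witnesses in $g(x)$. For an edge of $K$ this follows from Lemma~\ref{core}c), since no cell has two core neighbors. For an edge from $v$ to a cell in row $i$, take the $M$ cells of row $i$ in the free columns. These have no core neighbor and just one neighbor in the column of $v$, and $v$ is adjacent to no cell outside that column. Hence the deletion lowers $\sigma_v$ by at least $A+BM$. By (\ref{corescore}) and Lemma~\ref{core}b), the new value is at most $Z+\sigma^*<Z+\tau$.
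\end{proof}

\section{Universality, Hardness of Prediction, Cycles}

By a \emph{machine} we mean a deterministic Turing machine with one tape of $m$ cells (with $m$ given in unary) and alphabet $\{0,1\}$, whose head moves at every step. A configuration is \emph{halting} if no step is defined or the step would leave the tape.

Theorem~\ref{embed} restricts the circuits that we may use in two ways. Triangles are forbidden, because they would bring agents near each other whatever the state. Also, two gates must never be rising together, because their agents could link across gates. The next lemma, proved in the Appendix, shows that such circuits can still compute.

\begin{lemma}\label{machine}
Given a machine, one can compute in polynomial time a circuit and an injective, polynomial-time encoding $\gamma\mapsto x_\gamma$ of configurations by states, such that:
\begin{itemize}
\item[-] No gate is falling in $x_\gamma$. If $\gamma$ is halting, no gate is excited in $x_\gamma$.
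\item[-] If $\gamma'$ is the successor of $\gamma$, a nonempty sequence of polynomially many flips leads from $x_\gamma$ to $x_{\gamma'}$. Each flips the only gate that is excited at that time.
\end{itemize}
\end{lemma}

\begin{theorem}\label{univ}
Fix a distance-based centrality. Given a machine, one can compute in polynomial time a uniform game and an injective, polynomial-time encoding $\gamma\mapsto g_\gamma$ of configurations by networks of diameter three, such that:
\begin{itemize}
\item[-] If $\gamma$ is halting, $g_\gamma$ is an APSN.
\item[-] If $\gamma'$ is the successor of $\gamma$, there is a nonempty improving path of polynomial length from $g_\gamma$ to $g_{\gamma'}$. All its networks have diameter three, and each of its moves is the only improving move available.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{embed} to the circuit of Lemma~\ref{machine}, and put $g_\gamma=g(x_\gamma)$.
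\end{proof}

\begin{theorem}\label{hard}
Fix one of the centralities of Example~\ref{ex}. Given a network $g$ and a rational threshold $\theta$, each of the following questions about the uniform game is PSPACE-complete:
\begin{itemize}
\item[a).] Does some improving path from $g$ reach an APSN?
\item[b).] Is every improving path from $g$ finite?
\item[c).] Given also an APSN $h$, does some improving path from $g$ reach $h$?
\end{itemize}
They remain hard if the game is known to have an APSN and every network reachable from $g$ has diameter three and at most one improving move. Question c) remains hard if, in addition, the path from $g$ is known to end in one of two given APSN.
\end{theorem}
\begin{proof}
Whether a flip is improving depends on the signs of two gains, which are computable in polynomial time. So one can guess in polynomial space a path to an APSN, a path to $h$, or a path that repeats a network. All three problems are therefore in PSPACE, since NPSPACE $=$ PSPACE \cite{Sav} and this class is closed under complement.

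For hardness, take a language in PSPACE and an input word. In polynomial time we can write down a machine and an initial configuration $\gamma$ whose run ends in one of two fixed halting configurations, $\gamma_{yes}$ or $\gamma_{no}$, according to whether the word is in the language. To do so, code the symbols of a polynomial-space decider in binary and keep the head position in the finite control. Before halting, the machine erases the tape and returns to the first cell.

Apply Theorem~\ref{univ}. The unique maximal improving path from $g_\gamma$ ends at $g_{\gamma_{yes}}$ or at $g_{\gamma_{no}}$, according to the answer. This proves hardness of c).

For a) and b), change the machine so that on reaching $\gamma_{no}$ it moves forever between the first two cells. The network $g_{\gamma_{yes}}$ is still an APSN. The unique maximal path from $g_\gamma$ ends there if the word is in the language, and is infinite otherwise.
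\end{proof}

The construction also has consequences that need no complexity assumption.

\begin{corollary}\label{cyc}
For every distance-based centrality:
\begin{itemize}
\item[a).] Some uniform game has a cycle of ten networks in which the only improving move at each network leads to the next.
\item[b).] There is an $\varepsilon>0$ such that, for infinitely many $n$, some uniform game on $n$ agents has a network whose unique maximal improving path reaches an APSN, but only after at least $2^{n^\varepsilon}$ moves.
\end{itemize}
For decay and harmonic centrality, the cycle in a), the network in b), and all the networks $g_\gamma$ can be reached from the empty network by some improving path.
\end{corollary}
\begin{proof}
a). Apply Theorem~\ref{embed} to the directed $5$-cycle in state $x=(0,0,1,0,1)$. A gate is excited iff it agrees with its input. Exactly one gate does, and flipping it passes this property to the next gate. The state first returns after ten flips.

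b). Apply Theorem~\ref{univ} to a machine that counts through all $2^m$ contents of its tape and then halts. The number of agents is polynomial in $m$.

For the last claim, let $h$ be $g_\gamma$ or the network $g(x)$ from a). No gate is falling, so no deletion is improving at $h$. Thus for each $ij\in h$ both endpoints are unsatisfied in $h-ij$. Decay and harmonic centrality never grow when edges are removed, so both endpoints are unsatisfied in every spanning subgraph of $h-ij$. For these two measures Lemma~\ref{moves} applies to disconnected networks too. Hence adding the edges of $h$ in any order is an improving path.
\end{proof}

Finally, the link cost need not vanish. For decay or harmonic centrality, a new edge raises the centrality of each endpoint by at least $A$, which is $\beta-\beta^2$ or $1/2$ respectively. If $c<A$ and there is no threshold, every maximal improving path therefore ends at the complete graph within $\binom n2$ moves. For decay centrality this is the low-cost regime of \cite{JW}. One common threshold makes prediction hard throughout this regime.

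\begin{theorem}\label{cost}
Take decay centrality with rational $\beta$, or harmonic centrality, and fix a rational cost $0<c<A$. Theorems~\ref{embed}--\ref{hard} and parts a), b) of Corollary~\ref{cyc} remain true when ``improving'' means improving at cost $c$, and ``APSN'' is replaced by ``network that is pairwise stable at cost $c$''.
\end{theorem}

\section{Related Literature}

Truncated centrality games and APSN come from Istrate and Bonchi\c{s} \cite{IB}. Their results are static, and they name dynamic models in general as a direction for further work. Lemma~\ref{moves} is the move-by-move form of their characterization of APSN \cite[Theorem 8(b)]{IB}. We keep passive agents from moving by placing them just at or above the threshold, which is the idea of their universality proof. They fit the thresholds to the network, whereas our grid fits the network to a single threshold. Improving paths and closed cycles, of which Corollary~\ref{cyc}a) is an example, are due to Jackson and Watts \cite{JWatts}.

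Nonconvergence is known in several other models of network creation. Kawald and Lenzner \cite{KL} give best-response cycles, including cycles in which only one agent wishes to move at each step. They also show that stable networks may be unreachable in a bilateral game where an agent can change several links at once. Improving cycles appear in the bilateral model of Bil\`o et al.\ \cite{BFLLM} and in a unilateral game where agents maximize their $2$-neighborhoods \cite{HLSS}. The closest model with satiation is that of Bil\`o, Gual\`a and Proietti \cite{BGP}, in which agents buy links unilaterally to meet a bound on their maximum or average distance. Both \cite{BGP} and \cite{HLSS} prove that a single best response is NP-hard to compute. In our setting each move is easy to compute, and what is hard is the long-run outcome.

PSPACE-completeness of questions about game dynamics was established for other classes of games by Fabrikant and Papadimitriou \cite{FP} and by Mirrokni and Skopalik \cite{MS}. We follow their general plan of making improving moves simulate a machine. Kipouridis, Spirakis and Tsichlas \cite{KST} obtain Turing completeness for network dynamics driven by a threshold rule, using a local function designed for the purpose. In these works the reduction chooses the payoffs or the update rule. Here the centrality is a fixed classical measure, and the reduction chooses only the starting network and one number. We know of no earlier result of this kind for the connections model, with or without truncation.

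The NOR rule is the best-response rule of the best-shot public goods game on a directed graph, whose equilibria are studied by Papadimitriou and Peng \cite{PP}. Theorem~\ref{embed} can be read as saying that this game arises among the \emph{links} of a centrality game. The request-and-acknowledge scheme behind Lemma~\ref{machine} is a standard idea of asynchronous circuit design.

\section{Conclusions and Possible Extensions}

For decay, harmonic and closeness centrality, a common threshold is enough to make the outcome of myopic link formation PSPACE-complete to predict. The source of the difficulty is free riding: a link bought by two agents can make another link unnecessary. These are worst-case results, obtained on large and carefully built networks. Several questions remain.

\noindent\textbf{Existence:} We show that stable networks may be out of reach. We do not know whether every truncated decay or harmonic game has one. Corollary~\ref{cyc}a) rules out a proof by a potential function that increases with every improving move.

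\noindent\textbf{Typical starting points:} For decay and harmonic centrality, some improving path leads from the empty network into an inescapable cycle. We do not know how likely a random path is to do so.

\noindent\textbf{Other centralities:} Our construction uses the fact that a link changes few distances. Under Katz centrality a link affects every agent in its component, so a different approach seems necessary.

\appendix
\section*{Appendix: Deferred Proofs}

\section{Proof of Lemma~\ref{machine}}

We first break each step of the machine into rules that change one bit at a time. We then implement the rules by gates.

\subsection{From Machines to Rules}

An \emph{instruction} is a triple $(p,i,\alpha)$ of a control state, a head position and a scanned symbol at which the machine makes a step. We use the following Boolean variables:
\begin{itemize}
\item[-] $y_i$ for each tape cell $i$, holding its symbol;
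\item[-] $h_{p,i}$ for each control state $p$ and position $i$;
\item[-] one \emph{flag} for each instruction.
\end{itemize}
A configuration $\gamma$ is encoded by the assignment $z_\gamma$ in which the $y_i$ give the tape, all flags are $0$, and $h_{p,i}=1$ only for the current state and position.

Suppose that instruction $(p,i,\alpha)$ writes $\alpha'$ and moves to state $p'$ and position $i'\ne i$. Its \emph{support} consists of $y_i$, $h_{p,i}$, $h_{p',i'}$ and all the flags. Start from $y_i=\alpha$, $h_{p,i}=1$, $h_{p',i'}=0$ and all flags $0$, and make these changes in order:
\begin{mdframed}
set the instruction's own flag to $1$; set $h_{p,i}$ to $0$; set $y_i$ to $\alpha'$ (omitted if $\alpha'=\alpha$); set $h_{p',i'}$ to $1$; set the flag back to $0$.
\end{mdframed}
Each change is a \emph{rule}, and the variable that it changes is its \emph{target}. The rule \emph{requires} every variable of the support to have the value that it has just before this change. It is \emph{enabled} at an assignment that meets all its requirements. In particular, a rule that writes $b$ requires its target to be $1-b$.

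At $z_\gamma$ only the first rule of an instruction can be enabled, and it is enabled iff the instruction applies to $\gamma$. While the flag of an instruction is $1$, only the later rules of that instruction can be enabled. These require different assignments of the same support, so just the next one is enabled. Hence no rule is enabled at a halting configuration. From any other $z_\gamma$ we reach $z_{\gamma'}$ by applying, four or five times, the only enabled rule.

Define a directed graph $T$ on the rules. The rules of each instruction form a directed path, and there is an arc from every last rule to every first rule. Along the sequences just described we have:
\begin{itemize}
\item[(T1)] Any rule enabled just after $\rho$ is applied is an out-neighbor of $\rho$ in $T$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(T2)] Rules adjacent in $T$ never write the same value to the same variable.
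\item[(T3)] $T$ has no loops, opposite arcs or triangles.
\end{itemize}
To see that there are no triangles, note that each path has at least four vertices, so the two neighbors of an interior rule are not adjacent. The first and last rules induce a bipartite graph.

\subsection{From Rules to Gates}

Number the rules $1,\dots,J$ and put $L=2J+4$. Each rule is a gate. Each variable $y$ gets $2L$ \emph{memory gates} $P^y_t,Q^y_t$, with $t\in\mathbb Z_L$. The arcs are:
\begin{itemize}
\item[1.] $P^y_t\to P^y_{t+1}$ and $Q^y_t\to Q^y_{t+1}$, forming two rings;
\item[2.] $P^y_{-b}\to Q^y_{1-b}$ for $b=0,1$;
\item[3.] $\rho\to P^y_{1-b}$ and $Q^y_{-b}\to\rho$, if rule $\rho$ writes $b$ to $y$;
\item[4.] $P^y_{2j+1-b}\to\rho$, if $\rho$ is the $j$-th rule, it requires $y=b$, and $y$ is not its target;
\item[5.] the arcs of $T$.
\end{itemize}
The ring $P^y$ stores $y$. The ring $Q^y$ tells a rule that its write is complete. Sending that signal directly from $P^y$ would create a triangle.

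\medskip\noindent\textbf{This graph is a circuit.} There are no loops or opposite arcs, by (T3) and because the indices in item 4 lie between $2$ and $L-3$. We exclude triangles according to the number of rules that they contain.
\begin{itemize}
\item[-] \emph{No rule.} The memory gates of one variable form two rings of length at least four, joined by two disjoint edges. Memory gates of different variables are not adjacent.
\item[-] \emph{One rule.} The only two memory neighbors of a rule that share a variable are the gates $P^y_{1-b}$ and $Q^y_{-b}$ of item 3. They are not adjacent, since edges between the rings join some $P^y_t$ to $Q^y_{t+1}$, and $L\ge4$.
\item[-] \emph{Two rules.} A memory gate in item 4 is adjacent to just one rule. So two rules with a common memory neighbor write the same value to the same variable. By (T2) they are not adjacent.
\item[-] \emph{Three rules.} This is excluded by (T3).
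\end{itemize}

\noindent\textbf{Rest states.} For an assignment $z$, let $x[z]$ be the state in which all rules are off, and $P^y_t,Q^y_t$ are on iff $t\equiv z(y)\pmod 2$.

No memory gate is excited in $x[z]$. Each one that is off has its ring predecessor on, and every arc between memory gates joins indices of opposite parity. A rule has exactly one memory input for each of its requirements (item 3 for the target, item 4 for the others), and that input is on iff $z$ violates the requirement. So the excited gates of $x[z]$ are exactly the rules enabled at $z$, and they are rising.

\medskip\noindent\textbf{Applying a rule.} Let $\rho$ be the only rule enabled at $z$. Let it write $b$ to $y$, producing $z'$, and suppose that (T1) holds for this application. We drop the superscript $y$. Consider the sequence of flips
\[
\rho,\quad P_{1-b},P_{2-b},\dots,P_{L-b},\quad Q_{1-b},Q_{2-b},\dots,Q_{L-b},\quad \rho .
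\]
It leads from $x[z]$ to $x[z']$. We claim that each of these gates is the only excited one when it is flipped. This was shown above for the first flip. In each of the remaining states $\rho$ is on and all other rules are off, and we check every kind of gate.

\begin{itemize}
\item[-] \emph{The ring $P$.} The gate $P_{1-b}$ starts on, so $\rho$ makes it falling. Once it is off, $\rho$ keeps it from rising. Every other gate of the ring has all its inputs from outside the ring off, so it is excited iff it agrees with its predecessor. Initially the ring alternates. Hence its only excited gate is the first one not yet flipped, and none is excited once all are flipped. The last flip turns $P_{L-b}=P_{-b}$ on.

\item[-] \emph{The ring $Q$ before $P_{-b}$ turns on.} Only $Q_{1-b}$ and $Q_b$ have inputs from outside the ring. The gate $Q_{1-b}$ is on, and its predecessor and its outside input $P_{-b}$ are off. The gate $Q_b$ is off and its predecessor is on. So no gate of $Q$ is excited.

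\item[-] \emph{The ring $Q$ afterwards.} Now $P_{-b}$ is on, and the outside input $P_{b-1}$ of $Q_b$ is off. The argument given for $P$ applies, with $P_{-b}$ in the role of $\rho$. The last flip turns $Q_{-b}$ on.

\item[-] \emph{The rule $\rho$.} All its inputs are off in $x[z]$, and the only one that changes is $Q_{-b}$. So $\rho$ becomes falling exactly when the ring $Q$ has been completely flipped.

\item[-] \emph{Another rule $\rho'$.} At most one of its inputs belongs to the variable $y$. So at any time its memory inputs all have their values from $x[z]$, or all have their values from $x[z']$. If they are all off, then $\rho'$ is enabled at $z$ or at $z'$. It is not enabled at $z$, so (T1) gives an arc $\rho\to\rho'$. As $\rho$ is on, $\rho'$ is not rising.

\item[-] \emph{Memory gates of other variables.} Neither they nor their inputs change.
\end{itemize}

This proves the claim. Put $x_\gamma=x[z_\gamma]$. One step of the machine takes at most $5(2L+2)$ flips, and the lemma follows. \qed

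\section{Proof of Theorem~\ref{cost}}

Here $\varphi$ is the identity. Let $D$ be a common denominator of $A$ and $B$. Keep the networks of Theorem~\ref{embed}, and replace the threshold $\theta$ by
\[
\theta'=\theta+c-\frac1{2D}.
\]
Consider a flip of a pair $ij$ at some $g(x)$. Of the two networks involved, let $h$ be the one without $ij$. The proof of Theorem~\ref{embed} shows that either $C_i(h)\geq\theta$ or $\sigma_i(h)<Z+\tau$.

In the first case, the gain of $i$ from $ij$ under threshold $\theta'$ is at most $\max\{0,\theta'-\theta\}<c$.

In the second case, $\sigma_i(h)$ and $Z+\tau$ are multiples of $1/D$, so (\ref{score}) gives $C_i(h)\le\theta-1/D$. The edge raises $C_i$ by at least $A$. The gain under threshold $\theta'$ is therefore at least $\min\{A,\,c+\frac1{2D}\}>c$.

So at cost $c$ and threshold $\theta'$, agent $i$ strictly prefers to have the edge if $C_i(h)<\theta$, and strictly prefers not to have it otherwise. The same holds for $j$. The improving moves at $g(x)$ are thus the same as in Theorem~\ref{embed}. The other statements were derived from that theorem and from the fact that improving moves can be recognized in polynomial time, which also holds at a fixed rational cost. \qed

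\end{document}
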